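\documentclass[twoside,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\KL}{\mathbb{D}_{KL}}
\newcommand{\prior}{\underline{P}}

\title{An Elementary Proof of the PAC-Bayes Guarantee\\
for Lifelong Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifelong reinforcement learning (RL) concerns an agent that meets tasks one
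after another and carries what it learns forward. For the lifelong algorithm
EPIC, \citet{zhang2025} bounded the expected loss by the training error plus two
explicit terms, using PAC-Bayes theory for martingales. We prove their theorem,
with the same constants and confidence level, by applying Markov's inequality to
a product whose mean is one. The reason this suffices is that EPIC fixes each
policy distribution before seeing the tasks on which it is scored. The proof
also shows that the first term of the bound and the three assumptions on the
policy distributions can be dropped. The guarantee therefore covers Gaussian
distributions, and for independent tasks it does not depend on the memory size.
\end{abstract}

\section{INTRODUCTION}

Reinforcement learning (RL) can solve hard control problems \citep{mnih2015},
but each new problem costs a great deal of interaction. Lifelong RL spreads this
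cost over a stream of related tasks \citep{khetarpal2022}. A basic statistical
question is whether an agent's record on the tasks it happened to meet reflects
what it would have earned on a new draw.

\citet{zhang2025} answer this question for their algorithm EPIC, which keeps a
distribution over policies and revises it after each block of $N$ tasks. Their
proof combines the Azuma--Hoeffding inequality with the Donsker--Varadhan
formula and takes a union bound over a geometric grid of parameters. It then
bounds a Kullback--Leibler (KL) divergence, using a reverse Pinsker inequality
and the recursion that defines the prior. This leads us to ask:
\begin{enumerate}
\item How much of this machinery does the theorem need?
\item Which of its assumptions and parameters affect the generalization gap?
\end{enumerate}

Both answers come from the order of events. Block $l$ is scored with the
distribution $P_{l-1}$, which was computed before that block arrived. Hence the
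gap is still a normalized martingale \emph{after} averaging over the policy, and
there is no need to pass from the posterior to the prior.

\textbf{Our Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of
\citet{zhang2025}, restated here as Theorem~\ref{thm:epic}. Its only tools are
Markov's inequality and $\ln(1+u)\ge u-u^2$.
\item The same proof gives a smaller, two-sided bound under fewer assumptions
(Theorem~\ref{thm:main}).
\item We deduce a bound free of $N$ for independent tasks
(Corollary~\ref{cor:ind}) and a bound that holds for all posteriors at once
(Corollary~\ref{cor:unif}). The main proof uses neither.
\end{itemize}

\section{RELATED WORKS}

\textbf{Lifelong Reinforcement Learning:}
Knowledge can pass between tasks through initial values and policies
\citep{abel2018} or through shared policy factors \citep{mendez2020}. PAC-Bayes
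guarantees for lifelong learning were given by \citet{pentina2014} for supervised
tasks and by \citet{flynn2022} for bandits. The setting, the algorithm and
Theorem~\ref{thm:epic} are due to \citet{zhang2025}, whose proof is the only
earlier one that we know.

\textbf{PAC-Bayes Theory:}
PAC-Bayes bounds \citep{mcallester1999} were extended to martingales by
\citet{seldin2012}, with the change of measure and the grid that also appear in
the analysis of EPIC. The observation that hypotheses chosen online need no
complexity term is older: \citet{cesabianchi2001} bound their average risk by
martingale concentration. Closest to our work is the online test bound of
\citet{haddouche2022}, in which the KL term disappears because each posterior
serves as its own prior. \citet{viallard2023} compare posteriors with priors
round by round in Wasserstein distance. Corollary~\ref{cor:unif} uses their idea
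with total variation.

\textbf{Product Martingales:}
The product $\prod_l(1+\eta D_l)$ and the logarithmic inequality above are the
tools with which \citet[Chapter~3]{shafer2001} prove the bounded law of large
numbers. They also underlie the Prod algorithm of \citet{cesabianchi2007}.

We claim no new concentration inequality. Our contribution is to recognize the
EPIC theorem as an online test bound, and to see that this product yields
exactly its second term and its confidence level. After that recognition one
could also quote \citet{azuma1967} or \citet{haddouche2022}, and gain a constant
factor. The direct argument avoids Hoeffding's lemma, on which those results
rest, and the change of measure behind the second.

\section{PRELIMINARIES}

\subsection{Reinforcement Learning}
A task $\gM$ is a Markov decision process, together with its initial state, with
horizon $H$, rewards $r_h\in[0,1]$ and discount factor $\kappa\in(0,1]$. The
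policy with parameter $\theta$ has return
\[
J_{\gM}(\pi_\theta)=\E\Big[\sum_{h=1}^{H-1}\kappa^{h-1}r_h
\,\Big|\,\pi_\theta,\gM\Big]\in[0,H].
\]
As usual, tasks and parameters lie in standard Borel spaces and $J$ is jointly
measurable.

\subsection{Lifelong Reinforcement Learning}
Tasks $\gM_j\sim\gD_j$, $j=1,\dots,K$, arrive in order. Following
\citet{zhang2025}, we take $K=NT$ and write $\gM_{l,1},\dots,\gM_{l,N}$ for the
$l$-th of the $T$ blocks. The tasks need not be independent or identically
distributed.

EPIC begins with a distribution $P_0$ over parameters. For block $l$ it draws
$\theta_{l-1}\sim P_{l-1}$, runs $\pi_{\theta_{l-1}}$ on the $N$ tasks, and
computes $P_l$ from the results. Let $\gF_l$ be the $\sigma$-algebra generated by
everything up to and including this update, with $\gF_0$ describing the
initialization. By construction,
\begin{equation}\label{eq:timing}
\text{block $l$ and $P_l$ are $\gF_l$-measurable.}
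\end{equation}
This is the only property of the algorithm that our proof uses.

\subsection{PAC-Bayes Theory}
A PAC-Bayes bound controls the generalization gap of a posterior $Q$ through its
divergence $\KL(Q\|\prior)$ from a prior $\prior$. EPIC keeps priors $\prior_l$,
starting from $\prior_0=P_0$. Each update mixes the prior with the current
posterior. The mixing weight starts at $\lambda\in(0,1)$ and shrinks by a factor
$\alpha\in(0,1)$ per block.

\section{METHODS}

\subsection{Training Error and Expected Loss}
The loss of a parameter $\theta$ on block $l$, and its mean over the draw of that
block, are
\begin{align*}
\hat\ell_l(\theta)&\coloneqq-\frac1N\sum_{i=1}^N J_{\gM_{l,i}}(\pi_\theta),\\
\ell_l(\theta)&\coloneqq\E\big[\hat\ell_l(\theta)\mid\gF_{l-1}\big].
\end{align*}
In the second line $\theta$ is held fixed and the block is integrated against
its conditional law. For independent tasks, this just averages each $\gM_j$ over
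$\gD_j$. Both functions take values in $[-H,0]$.

\citet{zhang2025} average the loss over the $K$ tasks and over
$(\theta_0,\dots,\theta_{T-1})\sim P\coloneqq P_0\times\dots\times P_{T-1}$, with
$\theta_{l-1}$ acting on block $l$. Each summand involves a single coordinate.
Integrating out the others, the \emph{training error} and the \emph{expected
loss} become
\begin{equation}\label{eq:losses}
\begin{aligned}
\hat L(P)&=\frac1T\sum_{l=1}^T\E_{\theta\sim P_{l-1}}\big[\hat\ell_l(\theta)\big],\\
L(P)&=\frac1T\sum_{l=1}^T\E_{\theta\sim P_{l-1}}\big[\ell_l(\theta)\big].
\end{aligned}
\end{equation}
The first line agrees with their decomposition of the training error, and the
conditional mean in the second is the centering used in their proof.
Appendix~\S\ref{app:index} discusses the indexing further.

\subsection{The Generalization Bound}
We first record the hypotheses and the conclusion of \citet{zhang2025}.

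\begin{assumption}\label{ass}
\textbf{(Conditional Independence)} The parameters $\theta_0,\theta_1,\dots$ form
a Markov chain.
\textbf{(Policy Support Bound)} The positive probabilities that admissible policy
distributions assign to events have infimum $s_{\min}>0$.
\textbf{(Radius of Variation)} The total variation distances between consecutive
distributions $P_{l-1},P_l$ have supremum $r$.
\end{assumption}

\begin{theorem}[PAC-Bayes Bound for EPIC; \citealp{zhang2025}]\label{thm:epic}
Run EPIC on tasks with rewards in $[0,1]$, under Assumption~\ref{ass}. For each
$0<\gamma<1$, with probability at least $1-2\exp(-K^\gamma)$,
\[
L(P)\le\hat L(P)+\gR_1+\gR_2,
\]
where
\begin{align*}
\gR_1&\coloneqq\frac{2N^{1/2}H}{K^{1/2}}\,\frac{\lambda r}{1-\alpha}
\sqrt{\frac{1-\alpha^{2(K/N-1)}}{s_{\min}(1-\alpha^2)}},\\
\gR_2&\coloneqq\frac{2N^{1/2}H}{K^{(1-\gamma)/2}}.
\end{align*}
\end{theorem}

Since $\gR_1\ge0$, Theorem~\ref{thm:epic} is contained in the next statement,
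which does not require Assumption~\ref{ass}.

\begin{theorem}[Prior-Free Bound]\label{thm:main}
Let the rewards lie in $[0,1]$, and consider any learner and filtration
satisfying \eqref{eq:timing}. For each $0<\gamma<1$, with probability at least
$1-2\exp(-K^\gamma)$,
\[
\big|L(P)-\hat L(P)\big|\le\gR_2.
\]
\end{theorem}

The complete proof is in Appendix~\S\ref{app:main}. It multiplies the factors
$1+\eta D_l$, where $D_l$ is the normalized gap on block $l$. The product has
mean one, while a gap above $\gR_2$ would push it above $\exp(K^\gamma)$.

\paragraph{Remarks.}
(1) A nondegenerate Gaussian gives arbitrarily small positive probability to some
events, so it has $s_{\min}=0$. Theorem~\ref{thm:epic} thus gives no finite bound
for EPICG, the Gaussian version of EPIC used in practice. EPICG satisfies
\eqref{eq:timing}, so Theorem~\ref{thm:main} applies to it.
(2) We have $\gR_2\le\epsilon/2$ once $K\ge(16NH^2/\epsilon^2)^{1/(1-\gamma)}$.
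The parameters $\lambda$, $\alpha$, $r$ and $s_{\min}$ may affect how small the
training error is, but they are not needed to control the gap.

\subsection{Further Improvement}
The factor $N^{1/2}$ pays for possible dependence within a block. Without such
dependence it can be removed.

\begin{corollary}[Independent Tasks]\label{cor:ind}
In the setting of Theorem~\ref{thm:main}, suppose that each task is independent
of everything generated before it arrives. Then, with probability at least
$1-2\exp(-K^\gamma)$,
\[
\big|L(P)-\hat L(P)\big|\le\frac{2H}{K^{(1-\gamma)/2}}.
\]
\end{corollary}

The usual benefit of a change of measure is a bound for posteriors chosen after
all the data are seen. This too follows from Theorem~\ref{thm:main}. For
$Q=Q_0\times\dots\times Q_{T-1}$, define $L(Q)$ and $\hat L(Q)$ by putting
$Q_{l-1}$ in place of $P_{l-1}$ in \eqref{eq:losses}.

\begin{corollary}[All Posteriors]\label{cor:unif}
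In the setting of Theorem~\ref{thm:main}, let
$\prior=\prior_0\times\dots\times\prior_{T-1}$, where each $\prior_l$ is
$\gF_l$-measurable. With probability at least $1-2\exp(-K^\gamma)$, every
product $Q$ satisfies
\[
\big|L(Q)-\hat L(Q)\big|\le H\sqrt{\frac{2\,\KL(Q\|\prior)}{T}}+\gR_2.
\]
\end{corollary}

Both corollaries are proved in Appendix~\S\ref{app:cor}. The second explains the
term $\gR_1$. The original proof bounds the divergence by
\[
\frac{2\lambda^2r^2}{s_{\min}(1-\alpha)^2}\cdot
\frac{1-\alpha^{2(T-1)}}{1-\alpha^2},
\]
and at this value the right-hand side of Corollary~\ref{cor:unif} is exactly
$\gR_1+\gR_2$.

\section{CONCLUSION AND FUTURE WORKS}
The generalization guarantee for EPIC follows from bounded returns and from the
fact that each policy distribution precedes the tasks that score it. The
guarantee concerns the average over the agent's lifetime. We have not studied the
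last distribution alone, nor the optimization error that enters the separate
sample complexity result of \citet{zhang2025}. These are natural places to look
for a provable benefit of the evolving prior.

\begin{thebibliography}{99}
\small

\bibitem[Abel et~al.(2018)]{abel2018}
Abel, D., Jinnai, Y., Guo, S.~Y., Konidaris, G., and Littman, M. (2018).
Policy and value transfer in lifelong reinforcement learning. In \emph{ICML}.

\bibitem[Azuma(1967)]{azuma1967}
Azuma, K. (1967). Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367.

\bibitem[Cesa-Bianchi et~al.(2001)]{cesabianchi2001}
Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2001). On the generalization
ability of on-line learning algorithms. In \emph{NIPS 14}, pages 359--366.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order
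bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352.

\bibitem[Flynn et~al.(2022)]{flynn2022}
Flynn, H., Reeb, D., Kandemir, M., and Peters, J. (2022). PAC-Bayesian lifelong
learning for multi-armed bandits. arXiv:2203.03303.

\bibitem[Haddouche and Guedj(2022)]{haddouche2022}
Haddouche, M. and Guedj, B. (2022). Online PAC-Bayes learning. In
\emph{NeurIPS}. arXiv:2206.00024.

\bibitem[Khetarpal et~al.(2022)]{khetarpal2022}
Khetarpal, K., Riemer, M., Rish, I., and Precup, D. (2022). Towards continual
reinforcement learning: A review and perspectives. \emph{Journal of Artificial
Intelligence Research}, 75:1401--1476.

\bibitem[McAllester(1999)]{mcallester1999}
McAllester, D.~A. (1999). Some PAC-Bayesian theorems. \emph{Machine Learning},
37:355--363.

\bibitem[Mendez et~al.(2020)]{mendez2020}
Mendez, J.~A., Wang, B., and Eaton, E. (2020). Lifelong policy gradient learning
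of factored policies for faster training without forgetting. In \emph{NeurIPS}.

\bibitem[Mnih et~al.(2015)]{mnih2015}
Mnih, V., Kavukcuoglu, K., Silver, D., et~al. (2015). Human-level control through
deep reinforcement learning. \emph{Nature}, 518:529--533.

\bibitem[Pentina and Lampert(2014)]{pentina2014}
Pentina, A. and Lampert, C.~H. (2014). A PAC-Bayesian bound for lifelong
learning. In \emph{ICML}. arXiv:1311.2838.

\bibitem[Seldin et~al.(2012)]{seldin2012}
Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P.
(2012). PAC-Bayesian inequalities for martingales. \emph{IEEE Transactions on
Information Theory}, 58:7086--7093.

\bibitem[Shafer and Vovk(2001)]{shafer2001}
Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a
Game!} Wiley.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}.
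Springer.

\bibitem[Viallard et~al.(2023)]{viallard2023}
Viallard, P., Haddouche, M., \c{S}im\c{s}ekli, U., and Guedj, B. (2023). Learning
via Wasserstein-based high probability generalisation bounds. In
\emph{NeurIPS}. arXiv:2306.04375.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Zhang, Z., Chow, C., Zhang, Y., Sun, Y., Zhang, H., Jiang, E.~H., Liu, H.,
Huang, F., Cui, Y., and Madrid~Padilla, O.~H. (2025). Statistical guarantees for
lifelong reinforcement learning using PAC-Bayes theory. In \emph{AISTATS}.
arXiv:2411.00401.

\end{thebibliography}

\clearpage
\onecolumn
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}
\appendix

\section{Detailed Proofs}

\subsection{Proof of Theorems~\ref{thm:epic} and~\ref{thm:main}}\label{app:main}

\begin{proof}
Put
\[
D_l\coloneqq\frac1H\,\E_{\theta\sim P_{l-1}}
\big[\ell_l(\theta)-\hat\ell_l(\theta)\big],\qquad
S\coloneqq\sum_{l=1}^TD_l,\qquad
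\eta\coloneqq\sqrt{K^\gamma/T}.
\]
Then $L(P)-\hat L(P)=HS/T$ and $\gR_2=2H\eta$, so we must show that
$\Prob(|S|>2\eta T)\le2e^{-\eta^2T}$.

Each $D_l$ is $\gF_l$-measurable, and $|D_l|\le1$ because both losses lie in
$[-H,0]$. Given $\gF_{l-1}$, the distribution $P_{l-1}$ is fixed by
\eqref{eq:timing}. The integrals over $\theta$ and over block $l$ can therefore be
exchanged, which gives $\E[D_l\mid\gF_{l-1}]=0$.

If $\eta>1/2$, then $|S|\le T<2\eta T$ and there is nothing to prove. Otherwise
the product
\[
W\coloneqq\prod_{l=1}^T(1+\eta D_l)
\]
is positive, and conditioning on $\gF_{T-1},\dots,\gF_0$ in turn gives $\E W=1$.
For $|u|\le1/2$ we have $\ln(1+u)\ge u-u^2$: the difference vanishes at $0$, and
its derivative $u(1+2u)/(1+u)$ is nonpositive to the left of $0$ and nonnegative
to the right. Hence $\ln W\ge\eta S-\eta^2T$, and Markov's inequality yields
\[
\Prob(S>2\eta T)\le\Prob\big(W>e^{\eta^2T}\big)\le e^{-\eta^2T}.
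\]
Replacing $D_l$ by $-D_l$ bounds the other tail. This proves
Theorem~\ref{thm:main}, and Theorem~\ref{thm:epic} follows because $\gR_1\ge0$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:ind} and~\ref{cor:unif}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ind}]
View the same run as $K$ blocks of one task each, with task $j$ scored by
$P_{\lceil j/N\rceil-1}$. This distribution is computed before task $j$ arrives.
So \eqref{eq:timing} holds for the filtration whose $j$-th member records
everything before task $j+1$. By independence, $\gM_j$ has conditional law $\gD_j$
in both views, so neither average in \eqref{eq:losses} changes. Now apply
Theorem~\ref{thm:main} with $N=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
Write $\Delta\coloneqq L-\hat L$. Theorem~\ref{thm:main}, applied to the sequence
$(\prior_l)$, gives $|\Delta(\prior)|\le\gR_2$ with the stated probability. Since
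$|\ell_l-\hat\ell_l|\le H$, for every outcome and every $Q$ we have
\[
|\Delta(Q)-\Delta(\prior)|
\le\frac{2H}{T}\sum_{l=0}^{T-1}\mathrm{TV}(Q_l,\prior_l)
\le\frac{H}{T}\sum_{l=0}^{T-1}\sqrt{2\,\KL(Q_l\|\prior_l)}
\le H\sqrt{\frac{2\,\KL(Q\|\prior)}{T}}.
\]
The second step is Lemma~\ref{lem:pinsker}. The third uses the Cauchy--Schwarz
inequality and the additivity of the KL divergence over products. The triangle
inequality completes the proof.
\end{proof}

\subsection{The Index of the Policy Distribution}\label{app:index}

The algorithm and the decomposition of the training error in \citet{zhang2025}
pair block $l$ with $\theta_{l-1}$, as we do. Their appendix writes $\theta_l$ in
the block loss and centers that loss at its own conditional mean. Our proof covers
this convention too. If $X_l\in[-H,0]$ is any $\gF_l$-measurable loss, then
$D_l\coloneqq(\E[X_l\mid\gF_{l-1}]-X_l)/H$ is $\gF_l$-measurable, bounded by one
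and conditionally centered. Nothing else about $D_l$ was used in
Appendix~\S\ref{app:main}, so
\[
\Prob\bigg(\Big|\frac1T\sum_{l=1}^T\big(\E[X_l\mid\gF_{l-1}]-X_l\big)\Big|>\gR_2\bigg)
\le2\exp(-K^\gamma).
\]
One may take $X_l=\E_{\theta\sim P_l}[\hat\ell_l(\theta)]$, or the loss of a
sampled policy, or minus the average return of the observed trajectories.

A different statement arises if $P_{l-1}$ is replaced by $P_l$ in both lines of
\eqref{eq:losses}, so that a distribution fitted to block $l$ is compared on that
block and on a new one. That statement is false, even under Assumption~\ref{ass}.
Take $N=1$ and $H=2$, with one state and two actions, and let $\pi_\theta$ play
action $\theta\in\{0,1\}$. Task $l$ pays $1$ for action $b_l$ and $0$ for the
other, where the $b_l$ are independent fair bits. Let $P_0=\delta_0$, and let
$P_l=\delta_{b_l}$, the minimizer of the loss on block $l$. Assumption~\ref{ass}
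holds with $s_{\min}=1$ and $r\le1$. The shifted training error is $-1$ and the
shifted expected loss is $-1/2$, whereas $\gR_1+\gR_2\to0$ as $K\to\infty$. For
this comparison a valid bound is Corollary~\ref{cor:unif} with $Q_{l-1}=P_l$.

\section{Auxiliary Theorems and Lemmas}

The following standard fact is needed only for Corollary~\ref{cor:unif}.

\begin{lemma}[Pinsker's Inequality, Lemma~2.5 in \citealp{tsybakov2009}]
\label{lem:pinsker}
Any two probability measures $\mu,\nu$ on the same measurable space satisfy
\[
\mathrm{TV}(\mu,\nu)\coloneqq\sup_A|\mu(A)-\nu(A)|\le\sqrt{\KL(\mu\|\nu)/2}.
\]
\end{lemma}

\end{document}
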